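# On the Gradient Dissimilarity Tolerated by Distributed Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed annealing is known to find the global minima of a sum of local objectives when the local gradients are globally Lipschitz and either differ by a bounded amount or point outward at infinity. We fix the sum and ask how badly it may be split among the agents. Let the step size be $c_\alpha/t$. Suppose that at large radius $r$ the local objectives have radial slope at least $-\nu r$, curvature at most of order $r^p$, and gradient dissimilarity at most $Kr\log r$. We prove convergence to the global minima whenever
$$c_\alpha\nu\min(p,2)<1\quad\text{and}\quad c_\alpha K<2.485\ldots$$
Both thresholds are sharp on every network, even for a quadratic sum. The case $p=\infty$, in which the local gradients are merely continuous, is included. There the annealing noise itself stabilizes the algorithm.

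## 1. Introduction

A network of $N$ agents seeks a global minimum of
$$U(x)=\sum_{n=1}^N U_n(x),\qquad x\in\mathbb R^d,$$
where the possibly nonconvex function $U_n$ is known only to agent $n$. In learning and sensing applications, the task determines $U$, while the splitting depends on where the data happen to be stored. One would therefore like to assume as little as possible about the splitting.

Centralized gradient descent with slowly decaying Gaussian noise converges to the global minima [1]. Its distributed version, introduced in [2], is
$$x_n(t+1)=x_n(t)-\beta_t\sum_{l\in\Omega_n}\big(x_n(t)-x_l(t)\big)-\alpha_t\big(\nabla U_n(x_n(t))+\xi_n(t)\big)+\gamma_tw_n(t).\tag{1}$$
Here $\Omega_n$ is the set of neighbors of $n$, $\xi_n$ is gradient noise, and $w_n$ is the annealing noise.

Convergence of (1) was proved in [2] under bounded gradient dissimilarity. Swenson, Sridhar and Poor [3] replaced that hypothesis by coercivity of each $U_n$ and the radial condition $\langle x,\nabla U_n(x)\rangle\ge0$ for large $x$. See also the overview [4]. Both theorems require every $\nabla U_n$ to be globally Lipschitz, which still limits how much the agents can differ. Some limit is needed. Decentralized gradient methods can diverge when only the sum has a Lipschitz gradient [5], and explicit Langevin schemes can be transient for superlinear drifts [6].

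We determine where the limit lies (Theorems 1 and 3). One consequence is that the hypotheses of [3] substitute for each other. Given Lipschitz gradients, coercivity and the radial condition can be dropped. Given the radial condition, no Lipschitz bound is needed, and the dissimilarity may grow superlinearly.

The first threshold comes from a resonance. An agent at radius $r$ takes steps of length about $r/t$. If its objective has ripples of that wavelength, it can land on an outward slope at every step. All agents can do so at once, although their ripples cancel in the sum. Such ripples require curvature $r^p\gtrsim t$, and they survive the noise only if $r/t\gtrsim t^{-1/2}$. Resonance thus needs $r\gtrsim t^{1/\min(p,2)}$, while the agents cannot get much beyond $t^{c_\alpha\nu}$. The main work is to show that there is no slower way to escape (Theorem 2).

The proof uses three existing ideas. The penalized objective is the usual Lyapunov function for decentralized gradient descent [7]. Averaging a rough drift by a change of measure and Gaussian smoothing comes from finite-horizon analyses of the Euler scheme [8]. Bounding an energy through entropy, so as to avoid second derivatives, was done for the annealing diffusion in [9].

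Section 2 states the assumptions and results. Section 3 proves convergence, and Section 4 constructs the divergent examples.

## 2. Assumptions and Main Result

The first two assumptions place essentially all regularity on the sum.

**Assumption 1.** Each $U_n$ is $C^1$. The sum $U$ is $C^2$ and has a Lipschitz gradient.

**Assumption 2.** We have $\min U=0$. The probability measures with densities proportional to $e^{-2U/\varepsilon^2}$ have a weak limit $\pi$ as $\varepsilon\to0$. Moreover,
$$\liminf_{\|x\|\to\infty}\frac{\langle x,\nabla U(x)\rangle}{\|x\|\,\|\nabla U(x)\|}\ge\Big(\frac{4d-4}{4d-3}\Big)^{1/2},\qquad\liminf_{\|x\|\to\infty}\frac{\|\nabla U(x)\|}{\|x\|}>0 .$$

The measure $\pi$ is supported on the global minima. These assumptions also give constants $m,C>0$ with
$$\langle x,\nabla U(x)\rangle\ge m\|x\|^2-C,\qquad U(x)\ge m\|x\|^2-C.\tag{2}$$

The other assumptions concern the algorithm. Let $\mathbf x_t,\boldsymbol\xi_t,\mathbf w_t\in\mathbb R^{Nd}$ be the stacked vectors. Let $\mathbf x_1$ be deterministic, and let $\mathcal F_t=\sigma(\boldsymbol\xi_s,\mathbf w_s:s<t)$.

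**Assumption 3.** The communication graph is fixed, undirected and connected.

**Assumption 4.** We have $\mathbb E(\boldsymbol\xi_t|\mathcal F_t)=0$ and $\mathbb E(\|\boldsymbol\xi_t\|^2|\mathcal F_t)\le C$. The vector $\mathbf w_t$ is standard Gaussian and independent of $(\mathcal F_t,\boldsymbol\xi_t)$.

**Assumption 5.** The weights are positive, and for some $\tau\in(0,1)$ and all large $t$,
$$\alpha_t=\frac{c_\alpha}{t},\qquad\beta_t=\frac{c_\beta}{t^{\tau}},\qquad\gamma_t=\frac{c_\gamma}{\sqrt{t\log\log t}}.$$

The only requirement added to those of [3] is the independence of $\mathbf w_t$ from $\boldsymbol\xi_t$, which holds when the annealing noise is drawn afresh.

We measure the splitting by three numbers in $[0,\infty]$. The first two are
$$\nu=\max_n\limsup_{\|x\|\to\infty}\frac{(-\langle x,\nabla U_n(x)\rangle)^+}{\|x\|^2},\qquad K=\max_n\limsup_{\|x\|\to\infty}\frac{\|\nabla U_n(x)-\frac1N\nabla U(x)\|}{\|x\|\log\|x\|}.$$
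The third, $p$, is the infimum of those $q\geq0$ for which every $\nabla U_n$ has Lipschitz constant $O(r^q)$ on the ball of radius $r$. If there is no such $q$, then $p=\infty$. The hypotheses of [2] and of [3] each force $\nu=p=K=0$.

### 2.1. Main Convergence Result

Let $C_0$ be the constant associated with $U$ after (2.3) in [1], and put
$$K_*=\min_{\lambda>0}\frac{\sqrt{e^{2\lambda}-1}}{\lambda}=2.485\ldots$$

**Theorem 1.** *Let Assumptions 1–5 hold, with $c_\gamma^2/c_\alpha>C_0$. Suppose that $\nu<\infty$ and*
$$c_\alpha\nu\min(p,2)<1,\qquad c_\alpha K<K_*.\tag{3}$$
*Then $x_n(t)$ converges in distribution to $\pi$, for every agent $n$ and every initial condition.*

The first inequality enters through a gap in the possible values of the growth exponent
$$\Gamma=\limsup_{t\to\infty}\frac{\log^+\|\mathbf x_t\|}{\log t}.$$

**Theorem 2.** *Let Assumptions 1–5 hold, with $K<\infty$. Almost surely, either $\Gamma=0$ or $\Gamma\ge1/\min(p,2)$, where $1/0=\infty$.*

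Neither threshold in (3) can be raised.

**Theorem 3.** *Let $N\ge2$, $\boldsymbol\xi_t\equiv0$ and $U(x)=N\|x\|^2/2$. Fix any graph and weights satisfying Assumptions 3 and 5.*

*(a) If $c_\alpha\nu_0\min(p_0,2)>1$, there is a splitting of $U$ into coercive $C^\infty$ functions with $\nu\le\nu_0$, $p\le p_0$ and $K=0$ such that, from every initial condition,*
$$\mathbb P\big(\min_n\|x_n(t)\|\to\infty\big)>0.$$

*(b) If $d\ge2$ and $c_\alpha K_0>K_*$, the same conclusion holds for a coercive $C^\infty$ splitting with $K\le K_0$, $p=0$ and $\langle x,\nabla U_n(x)\rangle\ge0$ everywhere.*

Part (b) needs $d\geq2$, because in one dimension $\nu<\infty$ implies $K=0$. We do not treat equality in (3).

**Corollary 1.** *Let Assumptions 1–5 hold, with $c_\gamma^2/c_\alpha>C_0$. The distance from $x_n(t)$ to the set of global minima tends to zero in probability under any one of the following conditions:*

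1. *Each $\nabla U_n$ is Lipschitz.*
2. *The radial condition holds and the dissimilarity is $o(\|x\|\log\|x\|)$.*
3. *$\|\nabla U_n(x)\|\le A\|x\|+C$ for all $n$ and $x$, with $c_\alpha A<1/2$.*

*Proof.* In each case $K=0$ and $\nu<\infty$. The three cases give $p=0$, $\nu=0$ and $\nu\le A$, respectively. Apply Theorem 1. ∎

## 3. Convergence Analysis

Lemma 2 shows that $\Gamma\le c_\alpha\nu$. Lemmas 3 and 4 provide consensus and averaging estimates. Lemmas 5 and 6 use them to lower any positive growth exponent below $1/\min(p,2)$. Once $\Gamma=0$, the network average reduces to the centralized recursion of [1].

We first recall the Robbins–Siegmund theorem.

**Lemma 1** ([10]). *Let $V_t,A_t,B_t$ be nonnegative and adapted, with $\mathbb E(V_{t+1}|\mathcal F_t)\le(1+A_t)V_t+B_t$. Then $V_t$ has a finite limit almost surely on $\{\sum_t(A_t+B_t)<\infty\}$.*

Let $L$ be the graph Laplacian tensored with $I_d$, and let $\hat U(\mathbf x)=\sum_nU_n(x_n)$. Then (1) reads
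$$\mathbf x_{t+1}=(I-\beta_tL)\mathbf x_t-\alpha_t\big(\nabla\hat U(\mathbf x_t)+\boldsymbol\xi_t\big)+\gamma_t\mathbf w_t.\tag{4}$$
Write $P$ for the orthogonal projection onto $\ker L$, and put $\mathbf x^\perp=\mathbf x-P\mathbf x$ and $\bar x=N^{-1}\sum_nx_n$. Thus $\hat U(P\mathbf x)=U(\bar x)$.

### 3.1. Growth and Consensus

**Lemma 2.** *If $\nu<\infty$ and $c_\alpha K<K_*$, then $\Gamma\le c_\alpha\nu$ almost surely.*

*Proof.* Fix $a>c_\alpha\nu$ and $k\in(c_\alpha K,K_*)$. Since $\|L\mathbf x\|^2\le\|L\|\langle\mathbf x,L\mathbf x\rangle$, Young's inequality gives, for large $t$ and all $\mathbf x,\mathbf g$,
$$\|(I-\beta_tL)\mathbf x-\alpha_t\mathbf g\|^2\le\|\mathbf x\|^2-2\alpha_t\langle\mathbf x,\mathbf g\rangle+(1+C\beta_t)\alpha_t^2\|\mathbf g\|^2 .$$
Put $y_t=\frac12\log(\Lambda+\|\mathbf x_t\|^2)$. For a large constant $\Lambda\ge1$, the definitions of $\nu$ and $K$ yield
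$$\mathbb E(e^{2y_{t+1}}|\mathcal F_t)\le e^{2y_t}\Big(1+\frac{2a}t+\frac{k^2y_t^2}{t^2}\Big)\tag{5}$$
for large $t$. Here $2a\Lambda/t$ absorbs all additive terms, including the noise variances. By Jensen's inequality,
$$\mathbb E(y_{t+1}|\mathcal F_t)\le y_t+a/t+\varphi(y_t/t),\qquad\varphi(u)=\tfrac12\log(1+k^2u^2).$$

The condition $k<K_*$ says exactly that $\varphi(u)<u$ for all $u>0$. As $\varphi(u)/u$ vanishes at $0$ and at $\infty$, there is $\theta\in(0,1)$ with $\varphi(u)\le\theta u$. We now apply Lemma 1 three times.

First, applied to $y_t/\prod_{s<t}(1+\theta/s)$, it gives $y_t=O(t^\theta)$. Hence $\sum_t y_t/t^2<\infty$.

Second, use $\varphi(y_t/t)\le(k^2y_t/t^2)y_t$ and apply it to $y_t/t^{1/4}$. This gives $y_t=O(t^{1/4})$, so $\sum_t y_t^2/t^2<\infty$.

Third, apply it to $e^{2y_t}/\prod_{s<t}(1+2a/s)$, using (5). This gives $\|\mathbf x_t\|=O(t^a)$. ∎

For Lemmas 3–6 we assume only Assumptions 1–5 and $K<\infty$. Fix $a>0$, let $T$ run through the large powers of two, and set
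$$D=T^a,\qquad\vartheta=(1-\tau)/2,\qquad\kappa_t=\beta_t/\alpha_t\asymp t^{2\vartheta}.$$
Constants in $\lesssim$ and $\asymp$ do not depend on $T$.

We localize as follows. Let $\rho=D/\log T$ and $H(\mathbf x)=\chi(\mathbf x/\rho)\hat U(\mathbf x)$, where $\chi$ is smooth, compactly supported, and equal to one on the unit ball. Since $K<\infty$, we have $\|\nabla H\|_\infty\lesssim D$. If $p<\infty$, then also $\operatorname{Lip}(\nabla H)\lesssim D^q$ for every $q>p$.

On $[T/2,2T]$, let $\mathbf y_t$ follow (4) with $H$ in place of $\hat U$ and the same noises. Start it from $\mathbf x_{T/2}\mathbf 1\{\|\mathbf x_{T/2}\|\le\rho\}$. On $\{\Gamma<a\}$, for all large $T$,
$$\mathbf y_t=\mathbf x_t\quad\text{and}\quad\|\mathbf x_t\|<\rho\qquad(T/2\le t\le2T).\tag{6}$$
Consequently, a bound on $\mathbf y$ that fails with probability $O(T^{-\varepsilon})$ holds for $\mathbf x$ for all large $T$, almost surely on $\{\Gamma<a\}$, by the Borel–Cantelli lemma.

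**Lemma 3.** *For $T\le t\le2T$,*
$$\mathbb E\|\mathbf y_t^\perp\|^2\lesssim D^2T^{-4\vartheta}+T^{-2\vartheta}.$$
*Almost surely on $\{\Gamma<a\}$, we have $\|\mathbf x_t^\perp\|=O(t^{a-2\vartheta}+t^{-\vartheta/2})$.*

*Proof.* On $(\ker L)^\perp$, the matrices $I-\beta_tL$ have norm at most $1-cT^{-\tau}$ for some $c>0$. Unroll the recursion from time $T/2$. The initial condition and the gradients contribute at most $CDT^{-2\vartheta}$ in norm. The annealing noise contributes a centered Gaussian vector with second moment $O(T^{-2\vartheta})$. The gradient noise contributes a vector with second moment $O(T^{-1-2\vartheta})$. This proves the first claim.

By Gaussian tails, Chebyshev's inequality and a union bound, both noise terms are at most $T^{-\vartheta/2}$ throughout $[T,2T]$, except with probability $O(T^{-\vartheta})$. This proves the second claim. ∎

### 3.2. Averaging of the Local Gradients

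Without a Lipschitz bound, near consensus does not imply that the agents' gradients nearly sum to $\nabla U$. We show that they do so on average over time. The underlying fact is that the noise averages out the gradient of any function whose values are small.

**Lemma 4.** *Let $J\subset[T,2T]$ consist of $M$ consecutive integers, the first being $s$. Define*
$$\mathbf y'_s=\mathbf y_s,\qquad\mathbf y'_{t+1}=(I-\beta_tL)\mathbf y'_t+\gamma_t\mathbf w_t.$$
*Let $\Phi\in C^1$ satisfy $\|\nabla\Phi\|_\infty\lesssim D$ and $\mathbb E\Phi(\mathbf y'_t)^2\lesssim D^2\ell^2$ on $J$. Let $u$ be a unit eigenvector of $L$, and suppose that $Lu=0$ or $M\lesssim T^\tau$. Then, for deterministic $|\omega_t|\lesssim1$ and $\gamma=\gamma_{2T}$,*
$$\mathbb E\Big|\frac1M\sum_{t\in J}\omega_t\,\partial_u\Phi(\mathbf y_t)\Big|^2\lesssim D^2\Big(\frac1M+\frac{\ell}{\gamma\sqrt M}+\frac{D\sqrt M}{\gamma T}\Big).$$

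*Proof.* The path $\mathbf y$ is obtained from $\mathbf y'$ by shifting $\mathbf w_t$ by $-(\alpha_t/\gamma_t)(\nabla H(\mathbf y_t)+\boldsymbol\xi_t)$. By Assumption 4 and the chain rule, the relative entropy of the first path law on $J$ with respect to the second is $O(MD^2/(\gamma T)^2)$. The squared average is bounded by $CD^2$. By Pinsker's inequality, replacing $\mathbf y$ by $\mathbf y'$ therefore costs at most the third term.

For $i<j$, the law of $\mathbf y'_j$ given $\mathbf y'_i$ is Gaussian, and its covariance is a polynomial in $L$. Its component along $u$ is independent of the others and has variance $\sigma^2\gtrsim\gamma^2(j-i)$. Let $\zeta$ be this component, standardized. Gaussian integration by parts gives
$$\mathbb E\big(\partial_u\Phi(\mathbf y'_j)\,|\,\mathbf y'_i\big)=\sigma^{-1}\,\mathbb E\big(\zeta\,\Phi(\mathbf y'_j)\,|\,\mathbf y'_i\big).$$
Hence
$$\big|\mathbb E\big[\partial_u\Phi(\mathbf y'_i)\,\partial_u\Phi(\mathbf y'_j)\big]\big|\lesssim \frac{D^2\ell}{\gamma\sqrt{j-i}}.$$
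Summing over $i<j$ gives the second term, and the diagonal gives the first. ∎

**Lemma 5.** *Let $0<a<\vartheta$ and $\varepsilon=\frac1{10}\min(\tau,\vartheta-a)$. There are adapted processes $z_t,b_t$, with $z_1=\bar x_1$, such that*
$$z_{t+1}=z_t-\frac{\alpha_t}N\Big(\nabla U(z_t)+b_t+\sum_n\xi_n(t)\Big)+\gamma_t\bar w_t.\tag{7}$$
*Almost surely on $\{\Gamma<a\}$, they satisfy $\|b_t\|+\|z_t-\bar x_t\|=O(t^{a-\varepsilon})$, and $\Gamma\le(a-\varepsilon)^+$.*

*Proof.* Let $r_t=\sum_n\nabla U_n(x_n(t))-\nabla U(\bar x_t)$. Split $[T,2T)$ into blocks of length $M\asymp T^{1-a-\vartheta}$. On each block apply Lemma 4 with $u\in\ker L$ and $\Phi(\mathbf x)=H(\mathbf x)-H(P\mathbf x)$.

We have $|\Phi(\mathbf x)|\lesssim D\|\mathbf x^\perp\|$. Lemma 3 and its proof give $\mathbb E\|(\mathbf y'_t)^\perp\|^2\lesssim T^{-2\vartheta}$, so we may take $\ell=T^{-\vartheta}$. The bound in Lemma 4 is then at most a constant times
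$$D^2\big(T^{-\tau}+T^{-(\vartheta-a)/2+o(1)}\big)\lesssim D^2T^{-4\varepsilon}.$$
By Markov's inequality, the absolute values of the block sums add up to at most $T^{1+a-\varepsilon}$, except with probability $O(T^{-\varepsilon})$. An incomplete block contributes $O(MD)=O(T^{1-\vartheta})$.

Under (6), the derivatives $\partial_u\Phi(\mathbf y_t)$ along the standard basis of $\ker L$ are the coordinates of $r_t/\sqrt N$. Summing over dyadic intervals gives
$$\sum_{s\le t}r_s=O(t^{1+a-\varepsilon})\quad\text{almost surely on }\{\Gamma<a\}.$$

Set $e_1=0$ and $e_{t+1}=(1-1/t)e_t-\alpha_tr_t/N$. Then
$$e_{t+1}=-\frac1{Nt}\sum_{s\le t}s\alpha_sr_s=O(t^{a-\varepsilon}).$$
Averaging (1) over the agents shows that $z_t=\bar x_t-e_t$ satisfies (7) with
$$b_t=\nabla U(\bar x_t)-\nabla U(z_t)-\frac{Ne_t}{t\alpha_t}=O(\|e_t\|).$$

By (2) and Assumption 1, for large $t$,
$$\mathbb E(\|z_{t+1}\|^2|\mathcal F_t)\le\|z_t\|^2+C(1+\|b_t\|^2)/t .$$
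For any $a'>(a-\varepsilon)^+$, Lemma 1 applied to $\|z_t\|^2/t^{2a'}$ gives $z_t=O(t^{a'})$ on $\{\Gamma<a\}$. Together with Lemma 3, this proves the bound on $\Gamma$. ∎

### 3.3. An Energy Estimate

For $a\ge\vartheta$, the local objectives may vary by more than the temperature over the distance separating the agents, and the preceding argument fails. We show instead that the network gains little energy. A Taylor expansion would produce a curvature term that we cannot control, so we compare with a reversible diffusion.

**Lemma 6.** *Let $\vartheta\le a<1/\min(p,2)$. Put*
$$\varepsilon=\begin{cases}\frac1{10}\min(\tau,\vartheta,\frac12-a),&a<\frac12,\\[2pt] \frac1{10}\min(\tau,\vartheta,1-ap),&a\ge\frac12.\end{cases}$$
*Then $\Gamma\le a-\varepsilon/4$ almost surely on $\{\Gamma<a\}$.*

*Proof.* Since $D\ge T^\vartheta$, Lemma 3 gives
$$\mathbb E\|\mathbf y_t^\perp\|^2\lesssim D^2/\kappa_t^2.\tag{8}$$
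Split $[T,2T]$ into windows of length $\asymp T^{1-\varepsilon}$. We will show that each window $[t_0,t_1]$ satisfies
$$\mathbb E\big(H(P\mathbf y_{t_1})-H(P\mathbf y_{t_0})\big)^+\lesssim D^2T^{-2\varepsilon}.\tag{9}$$

*Step 1: a smoothed energy.* Let $\eta=\max(T^{-1/2},D/T)$. If $a<1/2$, let $W$ be $H$ mollified at scale $\ell=T^{-1/2+2\varepsilon}$. Then $\|H-W\|_\infty\lesssim D\ell$ and $\operatorname{Lip}(\nabla W)\lesssim D/\ell$. If $a\ge1/2$, let $W=H$ and $\ell=0$. Define
$$F(\mathbf x)=W(\mathbf x)+\tfrac12\kappa_{t_0}\langle\mathbf x,L\mathbf x\rangle .$$
In both cases,
$$\operatorname{Lip}(\nabla F)\lesssim DT^{-\varepsilon}/\eta.\tag{10}$$
In the first case this uses $\kappa_{t_0}\lesssim DT^{\vartheta}\le DT^{1/2-\varepsilon}$. In the second, the right side is $T^{1-\varepsilon}$, and both $ap$ and $2\vartheta$ are less than $1-\varepsilon$.

By (8), we have $\mathbb E\|\nabla F(\mathbf y_t)\|^2\lesssim D^2$ and
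$$\mathbb E|F(\mathbf y_t)-H(P\mathbf y_t)|\lesssim D\ell+D^2/\kappa_{t_0}\lesssim D^2T^{-2\varepsilon}.\tag{11}$$

*Step 2: a nearby continuous process.* Put $\Theta=\gamma_{t_0}^2/(2\alpha_{t_0})\lesssim1$ and $h_t=\gamma_t^2/(2\Theta)\asymp1/T$. Write the recursion as
$$\mathbf y_{t+1}=\mathbf y_t-h_t\mathbf g_t+\gamma_t\mathbf w_t,\qquad\mathbf g_t=\frac{\alpha_t}{h_t}\big(\nabla H(\mathbf y_t)+\kappa_tL\mathbf y_t+\boldsymbol\xi_t\big).$$
Let $\mathbf q_t=\nabla(H-W)(\mathbf y_t)$ be the rough part of the gradient. On the window, $\alpha_t/h_t$ and $\kappa_t/\kappa_{t_0}$ are $1+O(T^{-\varepsilon})$. Hence
$$\mathbb E\|\mathbf g_t-\mathbf q_t-\nabla F(\mathbf y_t)\|^2\lesssim D^2T^{-2\varepsilon}+1\lesssim D^2T^{-2\varepsilon}.\tag{12}$$

We replace $\mathbf q_t$ by a delayed average $\bar{\mathbf q}_t$. If $a\ge1/2$, both are zero. Otherwise, split the window into blocks $J_1,J_2,\dots$ of length $M\asymp T^{8\varepsilon}$. Set $\bar{\mathbf q}_t=0$ on $J_1$, and
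$$\bar{\mathbf q}_t=\sum_{i\in J_{j-1}}h_i\mathbf q_i\Big/\sum_{i\in J_j}h_i\qquad(t\in J_j,\ j\ge2).$$
Apply Lemma 4 to $\Phi=H-W$ along an orthonormal eigenbasis of $L$. Each of its three error terms is at most $T^{-2\varepsilon+o(1)}$, so
$$\mathbb E\|\bar{\mathbf q}_t\|^2\lesssim D^2T^{-\varepsilon}.\tag{13}$$
The sums $\sum_{t_0\le i<t}h_i(\mathbf q_i-\bar{\mathbf q}_i)$ telescope over blocks. Their norms are therefore $O(MD/T)=O(\eta)$.

Let $s_t=\sum_{t_0\le i<t}h_i$ and $S=s_{t_1}\asymp T^{-\varepsilon}$. Using independent Brownian bridges, construct a Brownian motion with $B(s_{t+1})-B(s_t)=\sqrt{h_t}\,\mathbf w_t$. Let $Z(0)$ be $\mathbf y_{t_0}$ plus an independent vector, uniform in the ball of radius $\eta$. Define
$$dZ=-(\mathbf g_t-\mathbf q_t+\bar{\mathbf q}_t)\,ds+\sqrt{2\Theta}\,dB\qquad(s_t\le s\le s_{t+1}).$$
If $\mathcal F_t$ and $\boldsymbol\xi_t$ are revealed at time $s_t$, the drift is adapted, and $B$ remains a Brownian motion by Assumption 4. The telescoping bound gives
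$$\mathbb E\|Z(s)-\mathbf y_t\|^2\lesssim\eta^2\tag{14}$$
for $s_t\le s\le s_{t+1}$, and also for $(s,t)=(S,t_1)$. Combining (10) and (12)–(14), we obtain
$$dZ=\big(-\nabla F(Z)+\delta_s\big)ds+\sqrt{2\Theta}\,dB,\qquad\mathbb E\int_0^S\|\delta_s\|^2ds\lesssim D^2T^{-2\varepsilon}.\tag{15}$$

*Step 3: entropy.* Condition on $\mathcal F_{t_0}$. Let $Y$ solve the equation in (15) with $\delta=0$ and $Y(0)=Z(0)$. Let $F_0$ be the maximum of $F$ on the ball of radius $\eta$ about $\mathbf y_{t_0}$.

The density of $Y(0)$ is at most $C\eta^{-Nd}e^{-(F-F_0)/\Theta}$. The measure $e^{-F/\Theta}d\mathbf x$ is invariant for $Y$, so the density of $Y(S)$ obeys the same bound. For
$$\psi(\mathbf x)=\frac{(F(\mathbf x)-F_0)^+}{\Theta}-\frac{\|\mathbf x-\mathbf y_{t_0}\|}{D},$$
it follows that $\mathbb Ee^{\psi(Y(S))}\le1+C(D/\eta)^{Nd}$.

Adding an adapted drift $v$ to Brownian motion produces a law with relative entropy at most $\frac12\mathbb E\int\|v\|^2ds$ with respect to Wiener measure [11]. The processes $Z$ and $Y$ are the images of $B+\int\delta\,ds/\sqrt{2\Theta}$ and of $B$ under the same solution map. The variational inequality for relative entropy therefore gives
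$$\mathbb E\psi(Z(S))\le\frac1{4\Theta}\mathbb E\int_0^S\|\delta_s\|^2ds+\log\mathbb Ee^{\psi(Y(S))}.$$
Multiply by $\Theta$ and remove the conditioning. Since $\mathbb E\|Z(S)-\mathbf y_{t_0}\|\lesssim D$,
$$\mathbb E\big(F(Z(S))-F_0\big)^+\lesssim D^2T^{-2\varepsilon}+\log T\lesssim D^2T^{-2\varepsilon}.$$
By (10), (14) and $\mathbb E\|\nabla F(\mathbf y_t)\|^2\lesssim D^2$, replacing $F(Z(S))$ by $F(\mathbf y_{t_1})$ and $F_0$ by $F(\mathbf y_{t_0})$ costs $O(D\eta)$ in expectation. Now (11) yields (9).

*Step 4: summation.* There are $O(T^\varepsilon)$ windows. By (9), their positive increments add up to at most $D^2T^{-\varepsilon/2}$, except with probability $O(T^{-\varepsilon/2})$. Use (6) and sum over dyadic intervals. Almost surely on $\{\Gamma<a\}$, we get $U(\bar x_t)=O(t^{2a-\varepsilon/2})$ along the window endpoints. By (2), $\bar x_t=O(t^{a-\varepsilon/4})$ there.

Within a window, the gradients move $P\mathbf y_t$ by $O(DT^{-\varepsilon})$. The accumulated noise on $[T,2T]$ is a martingale with variance $O(1)$. By Doob's inequality it stays below $T^\varepsilon$, except with probability $O(T^{-2\varepsilon})$. The bound on $\bar x_t$ thus holds at all times, and Lemma 3 finishes the proof. ∎

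### 3.4. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Almost surely, Lemmas 5 and 6 hold for all rational $a$ at once. Suppose $0<\Gamma<1/\min(p,2)$, and let rational $a$ decrease to $\Gamma$. Use Lemma 5 if $\Gamma<\vartheta$ and Lemma 6 otherwise. In either case $\varepsilon$ stays bounded away from zero, so the resulting upper bound on $\Gamma$ is eventually smaller than $\Gamma$. This is a contradiction. ∎

The last ingredient is the following case of the Gelfand–Mitter theorem.

**Lemma 7** ([1, Theorem 4], restated in [2, Theorem 1]). *Let $U$ satisfy Assumptions 1 and 2, and let*
$$z_{t+1}=z_t-a_t(\nabla U(z_t)+\zeta_t)+\sigma_tv_t,$$
*where $z_1$ is deterministic and $v_t$ is standard Gaussian, independent of the past and of $\zeta_t$. Suppose that $a_t=A/t$ and $\sigma_t^2=B/(t\log\log t)$ for large $t$, with $B/A>C_0$. Suppose that, conditionally on the past, $\zeta_t$ has second moment at most $C$ and mean of norm at most $Ct^{-\varepsilon'}$, for constants $C,\varepsilon'>0$. Then $z_t$ converges in distribution to $\pi$.*

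*Proof of Theorem 1.* Lemma 2, condition (3) and Theorem 2 give $\Gamma=0$ almost surely. Apply Lemmas 3 and 5 with $a$ so small that $\varepsilon'=\varepsilon-a>0$. Almost surely, $x_n(t)-z_t\to0$ and $\sup_tt^{\varepsilon'}\|b_t\|<\infty$.

As in [2], we truncate the bias. Let $z^R$ solve (7) with $b_t$ replaced by $b_t\mathbf 1\{\|b_t\|\le Rt^{-\varepsilon'}\}$. Lemma 7 applies with $A=c_\alpha/N$ and $B=c_\gamma^2/N$, so $z^R_t$ converges in distribution to $\pi$. As $R\to\infty$, the probability that $z^R$ and $z$ agree at all times tends to one. Hence $z_t$, and with it $x_n(t)$, converges in distribution to $\pi$. ∎

## 4. Divergence Analysis

We now prove Theorem 3. Both constructions use the fact that, for $t_0\ge2$, the state $\mathbf x_{t_0}$ has a positive density and is independent of $(\mathbf w_t)_{t\ge t_0}$.

*Proof of Theorem 3(a).* Choose $q$ with $1/(c_\alpha\nu_0)<q<\min(p_0,2)$. Choose $A\le1+\nu_0$ slightly larger than $1+1/(c_\alpha q)$. Write $u$ for the first coordinate of $x$, and set
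$$U_n(x)=\frac{\|x\|^2}2-\chi(u)\,\frac{A}{2\pi q}\,u^{2-q}\sin\!\Big(2\pi\Big(u^q-\frac nN\Big)\Big).\tag{16}$$
Here $\chi$ is smooth, vanishes for $u\le1$, and equals one for $u\ge2$. The sines sum to zero, so $\sum_nU_n=U$. Each $U_n$ is coercive, and for large $u$,
$$\partial_uU_n=u\big(1-A\cos(2\pi(u^q-n/N))\big)+O(u^{1-q}).$$
This splitting has $\nu=A-1$, $p=q$ and $K=0$.

Let $\phi_*\in(0,1/4)$ solve $c_\alpha q(A\cos(2\pi\phi_*)-1)=1$, and put
$$f(\phi)=\phi-1+c_\alpha q\big(A\cos(2\pi(\phi_*+\phi))-1\big).$$
Then $f(0)=0$. For $A$ close enough to $1+1/(c_\alpha q)$, the angle $\phi_*$ is small and
$$f'(0)=1-2\pi c_\alpha qA\sin(2\pi\phi_*)\in(0,1).$$
So $f$ maps some interval $[-\eta,\eta]$ into its interior.

Let $u_n(t)$ be the first coordinate of $x_n(t)$. When it is positive, define the phase
$$\phi_n(t)=u_n(t)^q-t-n/N-\phi_*.$$
Fix $\varepsilon\in(0,1/q-1/2)$. Suppose that all phases lie in $[-\eta,\eta]$ at time $t$, and that $\|\mathbf w_t\|\le t^\varepsilon$. Then $u_n(t)=t^{1/q}(1+O(1/t))$ for every $n$. The first coordinates of the consensus and noise terms in (1) are therefore $o(t^{1/q-1})$, and
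$$u_n(t+1)-u_n(t)=t^{1/q-1}\Big[c_\alpha\big(A\cos(2\pi(\phi_*+\phi_n(t)))-1\big)+o(1)\Big].$$
It follows that $\phi_n(t+1)=f(\phi_n(t))+o(1)$, with a uniform error. For $t$ beyond some deterministic $t_0$, the phases thus remain in $[-\eta,\eta]$.

The event that the phases lie in this interval at time $t_0$ has positive probability. So does the independent event that $\|\mathbf w_t\|\le t^\varepsilon$ for all $t\ge t_0$. On their intersection, $u_n(t)\sim t^{1/q}$ for every $n$. ∎

**Remark.** The restriction $q<2$ was needed only to dominate the noise. Take $q>2$ in (16), with $A$ close to $1+1/(c_\alpha q)$. The same proof shows that the recursion with $\gamma_t\equiv0$ diverges from an open set of states at time $t_0$. Yet now $c_\alpha\nu<1/2$, so by Theorem 1 the annealed recursion converges.

*Proof of Theorem 3(b).* Let $\lambda$ attain the minimum defining $K_*$, and put $R_{n,t}=e^{\lambda(t+n/N)}$. We first construct a trajectory $\mathbf v_t=(v_{n,t})_n$ with $\|v_{n,t}\|=R_{n,t}$.

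Start from any such configuration at a large time $t_0$. Given $\mathbf v_t$, choose $g_{n,t}\perp v_{n,t}$ so that
$$v_{n,t+1}=(1-\alpha_t)v_{n,t}-\beta_t(L\mathbf v_t)_n-\alpha_tg_{n,t}$$
has norm $e^\lambda R_{n,t}$. This is possible because $d\ge2$ and the first two terms together equal $v_{n,t}+o(R_{n,t})$. By Pythagoras' theorem, $\alpha_t\|g_{n,t}\|/R_{n,t}\to\sqrt{e^{2\lambda}-1}$. Equivalently,
$$\|g_{n,t}\|\sim(K_*/c_\alpha)\,R_{n,t}\log R_{n,t}.\tag{17}$$

Next we construct objectives with these gradients. Fix $\sigma\in(0,\lambda/(2N))$ with $e^\sigma K_*<c_\alpha K_0$. Let $\chi$ be smooth, with values in $[0,1]$, supported in $(-\sigma,\sigma)$, and equal to one near zero. Let $\psi$ be smooth and compactly supported, with $|\psi'|\le1$ and $\psi(s)=s$ near zero. For small $\eta>0$ define
$$V_n(x)=\sum_{t\ge t_0}\eta R_{n,t}^2\;\chi\Big(\log\frac{\|x\|}{R_{n,t}}\Big)\;\psi\Big(\frac{\langle g_{n,t},x\rangle}{\eta R_{n,t}^2}\Big),\qquad U_n=\frac{\|x\|^2}2+V_n-V_{n+1},$$
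where $V_{N+1}=V_1$. Then $\sum_nU_n=U$, and the terms indexed by different pairs $(n,t)$ are supported in disjoint shells.

Since $\psi(s)$ and $s\psi'(s)$ are bounded,
$$|V_n(x)|+|\langle x,\nabla V_n(x)\rangle|\le C\eta\|x\|^2 .$$
For small $\eta$, each $U_n$ is therefore coercive and satisfies the radial condition everywhere. On shell $(n,t)$, the gradient of $V_n$ has norm at most $\|g_{n,t}\|+O(R_{n,t})$, and its Hessian is $O(\log^2R_{n,t})$. By (17), $K\le K_0$ and $p=0$.

On a ball about $v_{n,t}$ with radius of order $e^{\lambda t}/t$, we have $\nabla U_n(x)=x+g_{n,t}$. While all agents are in their balls,
$$\mathbf x_{t+1}-\mathbf v_{t+1}=\big((1-\alpha_t)I-\beta_tL\big)(\mathbf x_t-\mathbf v_t)+\gamma_t\mathbf w_t,$$
and the matrix has norm at most one. Consider the event that $\|\mathbf x_{t_0}-\mathbf v_{t_0}\|\le1$ and $\|\mathbf w_t\|\le t$ for all $t\ge t_0$. It has positive probability. If $t_0$ is large, induction shows that on this event $\|\mathbf x_t-\mathbf v_t\|\le t^2$ and the agents never leave their balls. Every agent then escapes at an exponential rate. ∎
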